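\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title[A {\L}ojasiewicz-type theorem for tame nonexpansive mappings]{A {\L}ojasiewicz-type theorem for tame nonexpansive mappings in finite-dimensional normed and locally normed spaces}
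\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a nonexpansive self-mapping of a closed convex subset of a finite-dimensional normed space. We show that if $T$ has a fixed point and is definable in an o-minimal structure (for instance, semialgebraic), then its Mann iterations with parameters bounded away from $1$ have finite length. The same holds for its Picard iterations if $T$ is firmly nonexpansive. Nothing is assumed about the norm, and the result extends to finite-dimensional hyperbolic spaces that are locally normed, such as Hadamard manifolds and the positive definite matrices with Thompson's metric. For constant positive parameters, the residuals are then $o(1/n)$, and H\"older regularity with a rational exponent $\alpha\in(0,1)$ gives each orbit the rate $O(n^{-\alpha/(1-\alpha)})$. This exponent is optimal and is twice the one known from regularity alone. The proof combines curve selection with the Fefferman--Shvartsman finiteness principle for Lipschitz selections.
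\end{abstract}
\maketitle

\section{Introduction}
In \cite{PK}, Pischke and Kohlenbach analyze the method of Iiduka and Yamada \cite{IY} for equilibrium problems over the fixed point set of a firmly nonexpansive mapping $T$. They extract a rate of metastability. They also note that a computable rate of convergence may fail to exist even when the equilibrium function vanishes, so that the method is the Picard iteration of $T$. A rate does exist given a modulus of regularity $\phi$ in the sense of \cite{KLAN}. As the natural source of such moduli they point to \emph{tame} data, that is, data definable in an o-minimal structure.

In this line of work, tameness is used only to produce the modulus. The modulus is then combined with a bound on the residuals $d(x_n,Tx_n)$ that holds for all mappings. For Mann iterations this bound is $O(1/\sqrt n)$ \cite{BB,CSV}, which is sharp in general normed spaces \cite{BC}. The resulting number of steps is of order $\phi^{-2}$ (and of order $\phi^{-4}$ for the more general algorithm in \cite{PK}). In particular, Borwein, Li and Tam \cite{BLT} obtain the rate $O(n^{-\alpha/(2(1-\alpha))})$ for averaged mappings of Hilbert space that are H\"older regular with exponent $\alpha$, and apply it to semialgebraic data. Liu and Louren\c{c}o \cite{LL} treat general o-minimal structures, again through a regularity property.

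For minimization problems, tameness is known to give much more. By the theorems of {\L}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}, bounded gradient trajectories have \emph{finite length}, and so do the iterates of many descent methods \cite{ABS,BDLM}. Finite length is also known for convex proximal gradient methods \cite{BD}; see \cite{BT} for positive and negative results on products of projections. These results rest on an objective function or on an inner product. An equilibrium problem has no objective function, and the mappings used to solve it, such as best response mappings, are often nonexpansive only for a non-Euclidean metric. This suggests the following question.

\begin{problem}\label{problem}
Do the usual iterations of a tame nonexpansive mapping with a fixed point have finite length, whatever the norm? Do they converge faster than their modulus of regularity predicts?
\end{problem}

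We answer both questions affirmatively for Mann iterations with parameters bounded away from $1$ and for Picard iterations of firmly nonexpansive mappings, in finite dimension. For general norms, the closest earlier work we know of is that of Bolte, Gaubert and Vigeral \cite{BGV}, who prove the convergence of $T^nx/n$ for definable nonexpansive mappings.

The idea of the proof is as follows. An orbit can only be long if it keeps circling at some small speed $\delta$. Fast circling is damped by the iteration. Slow circling is excluded by tameness, which forces the same motion to occur nearby at speed $(1+h)\delta$ and with a different period. The two motions would drift apart, which a nonexpansive mapping does not allow. The difficulty is that orbits are not definable, so that tameness only tells us how to move a bounded number of their points. The Lipschitz selection theorem of Fefferman and Shvartsman \cite{FS} lets us move all of them at once.

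\subsection{Analytical preliminaries}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product of $\R^N$. A \emph{hyperbolic space} in the sense of \cite{Koh} is a metric space $(M,d)$ with a mapping $W:M\times M\times[0,1]\to M$ that plays the role of $(1-\lambda)x+\lambda y$. Of its axioms we only need
\begin{gather}
d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\tag{W1}\label{W1}\\
d(W(x,y,\lambda),W(x,y',\lambda))\le\lambda d(y,y').\tag{W2}\label{W2}
\end{gather}
By \eqref{W1}, the distances from $W(x,y,\lambda)$ to $x$ and to $y$ are $\lambda d(x,y)$ and $(1-\lambda)d(x,y)$. A set is \emph{convex} if it is closed under $W$.

\begin{definition}\label{def:locnorm}
A hyperbolic space $(M,d,W)$ is \emph{locally normed} if $M$ is an open subset of some $\R^N$, the metric $d$ induces the usual topology, closed $d$-balls are compact, and for every $a\in M$ there is a norm $\norm{\cdot}_a$ on $\R^N$ such that, as $x,y\to a$ with $x\ne y$,
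\[
\frac{d(x,y)}{\norm{x-y}_a}\to1\qquad\text{and}\qquad\sup_{0<\lambda\le1}\frac{|W(x,y,\lambda)-x-\lambda(y-x)|}{\lambda|y-x|}\to0 .
\]
\end{definition}

The basic example is $\R^N$ with an arbitrary norm. Throughout, $(M,d,W)$ is locally normed, $C\subseteq M$ is $d$-closed and convex, and $T:C\to C$ is nonexpansive with $\Fix(T)\neq\emptyset$. We put
\[
r(x):=d(x,Tx)\qquad\text{and}\qquad Vx:=Tx-x\in\R^N .
\]
As in \cite{ALL}, $T$ is \emph{firmly nonexpansive} if $d(Tx,Ty)\le d(W(x,Tx,\lambda),W(y,Ty,\lambda))$ for all $x,y\in C$ and $\lambda\in[0,1]$. In Euclidean space this is the notion used in \cite{PK}.

We call $T$ \emph{definable} if its graph is definable in a fixed o-minimal expansion of the real field. Neither $d$ nor $W$ has to be definable. We use definable choice, $C^1$ cell decomposition and the monotonicity theorem \cite{vdD,vdDM}. By the last of these, a bounded definable function $g:(0,1)\to\R^k$ is $C^1$ on some interval $(0,\delta_0]$ and satisfies
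\begin{equation}\label{eq:tame}
\int_0^{\delta_0}|g'(\delta)|\,d\delta<\infty\qquad\text{and}\qquad\lim_{\delta\to0}\delta g'(\delta)=0 .
\end{equation}

\subsection{The iterations and the main theorem}
\begin{algorithm}\label{algorithm}
Choose $x_0\in C$. A \emph{run} is a sequence $(x_n)$ generated in one of the following two ways.
\begin{itemize}
\item[(M)] Choose $b\in[0,1)$ and $\lambda_n\in[0,b]$, and put $x_n:=W(x_{n-1},Tx_{n-1},\lambda_n)$ for $n\geq1$.
\item[(F)] If $T$ is firmly nonexpansive, put $x_n:=T^nx_0$. In this case we set $\lambda_n:=1$ and $b:=0$.
\end{itemize}
In both cases, $\tau_n:=\lambda_1+\dots+\lambda_n$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $C$ be a closed convex subset of a locally normed hyperbolic space, and let $T:C\to C$ be nonexpansive and definable. Let $u\in\Fix(T)$, $L>0$ and $B:=\{x\in C\mid d(x,u)\le L\}$.
\begin{enumerate}[(a)]
\item There is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\lim_{\delta\to0}\psi(\delta)=0$ such that every run with $x_0\in B$ satisfies
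\[
\sum_{n=0}^\infty d(x_n,x_{n+1})\le\frac{\psi(r(x_0))}{1-b}.
\]
If the structure is polynomially bounded, e.g.\ if $T$ is semialgebraic, then $\psi(\delta)=O(\delta^\vartheta)$ for some $\vartheta>0$.
\end{enumerate}
Now consider a run with $x_0\in B$ and $\tau_n\to\infty$.
\begin{enumerate}[(a),start=2]
\item The run converges to some $x^*\in\Fix(T)$, and $r(x_n)=o(1/\tau_n)$. Suppose that $\phi:(0,\infty)\to(0,\infty)$ is a modulus of regularity on $B$, that is, $x\in B$ and $r(x)<\phi(\eta)$ imply $\dist(x,\Fix(T))<\eta$. Then
\[
d(x_n,x^*)<\eta\qquad\text{whenever}\qquad\tau_n>\frac{\psi(2L)}{(1-b)\,\phi(\eta/2)} .
\]
\item Suppose that $\dist(x,\Fix(T))\le c\,r(x)^\alpha$ on $B$, where $c>0$ and $\alpha\in(0,1)$ is rational. Then
\[
r(x_n)=O\bigl(\tau_n^{-1/(1-\alpha)}\bigr)\qquad\text{and}\qquad d(x_n,x^*)\le\sum_{j\ge n}d(x_j,x_{j+1})=O\bigl(\tau_n^{-\alpha/(1-\alpha)}\bigr),
\]
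where the implied constants may depend on $b$ and on the limit $x^*$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:metric} contains the estimates that do not need definability. Part (a) is proved in Section~\ref{sec:tame}, and parts (b) and (c) in Section~\ref{sec:reg}.

\subsection{The range of the results}
The norm need not be smooth, strictly convex or definable, so block maximum norms, the spectral norm and the trace norm are all covered. A Hadamard manifold is locally normed in any global smooth chart, since $W$ is smooth there and $\partial_\lambda W(x,y,\lambda)=y-x+O(|y-x|^2)$ locally. The same argument applies to the positive definite matrices with Thompson's metric and the weighted geometric mean, which form a hyperbolic space by \cite{CPR}.

Consider the equilibrium problem of finding $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Here $f$ is an equilibrium function as in \cite{PK}, the set $C\subseteq\R^N$ is closed and convex, both are definable, and a solution is assumed to exist. If $f$ is monotone, its resolvent is firmly nonexpansive \cite{CH} and definable, so the theorem applies to the proximal point method.

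Monotonicity is not needed, however. If $f(x,\cdot)$ has a unique minimizer $Tx$ on $C$ for each $x\in C$, then $\Fix(T)$ is the solution set and (M) is the relaxation method \cite{UR}. The theorem applies as soon as $T$ is nonexpansive for \emph{some} norm. For example, take a Nash game on $C=\prod_iC_i$ with costs $g_i$, and let $f(x,y)=\sum_i(g_i(y_i,x_{-i})-g_i(x))$. Suppose that $g_i$ is differentiable and $\nu_i$-strongly convex in the $i$th block, and that
\[
|\nabla_ig_i(y_i,x_{-i})-\nabla_ig_i(y_i,x'_{-i})|\le\nu_i\max_{j\ne i}|x_j-x_j'| .
\]
Adding the optimality conditions for $Tx$ and $Tx'$ shows that $T$ is nonexpansive for the norm $\max_i|x_i|$.

The theorem has limits. The function $\psi$ comes from curve selection and is not explicit. It must depend on $T$, as plane rotations by small angles show. Definability cannot be replaced by H\"older regularity (Remark~\ref{rem:nontame}). Finally, the theorem covers the method of \cite{IY} for $f\equiv0$, but finite length can fail when its explicit subgradient step is present (Remark~\ref{rem:IY}).

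\section{Estimates without definability}\label{sec:metric}
For every run and every $y\in C$, axiom \eqref{W1} and nonexpansiveness give
\begin{equation}\label{eq:basic}
d(x_{n-1},x_n)=\lambda_nr(x_{n-1}),\qquad r(x_n)\le r(x_{n-1}),\qquad d(x_n,y)\le d(x_{n-1},y)+\lambda_nr(y).
\end{equation}
In particular, runs are Fej\'er monotone with respect to $\Fix(T)$. Every tail of a run is again a run.

Part (i) of the next lemma is a form of the nonlinear Chernoff estimate \cite{MO}. Part (ii) is a quantitative version of the theorem of Borwein, Reich and Shafrir \cite{BRS}; compare \cite{KL}. We derive it from the recursions of Cominetti, Soto and Vaisman \cite{CSV} (see also \cite{FC}) and of Crandall and Liggett \cite{CL}.

\begin{lemma}\label{lem:run}
For every run, every $y\in C$ and every $n$ with $\tau_n>0$:
\begin{enumerate}[(i)]
\item $d(x_n,T^jx_0)\le(|\tau_n-j|+\sqrt{\tau_n})\,r(x_0)$ for all $j\ge0$;
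\item $r(x_n)\le r(y)+2d(x_0,y)/\sqrt{(1-b)\tau_n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $F_n$ be a sum of independent Bernoulli variables with means $\lambda_1,\dots,\lambda_n$. Then $d(x_n,T^jx_0)\le r(x_0)\,\mathbb E|F_n-j|$. This is clear if $n=0$ or $j=0$, and otherwise it follows inductively from
\[
d(x_n,T^jx_0)\le(1-\lambda_n)d(x_{n-1},T^jx_0)+\lambda_nd(x_{n-1},T^{j-1}x_0).
\]
As $F_n$ has mean $\tau_n$ and variance at most $\tau_n$, we obtain (i).

(ii) Put $\rho:=d(x_0,y)$ and consider (M) first. Set $\lambda_0:=1$, $Tx_{-1}:=x_0$, $\tau_{-1}:=-1$ and $\pi_i^j:=\lambda_i\prod_{k=i+1}^j(1-\lambda_k)$. For $0\le i<j$, repeated use of \eqref{W1} gives
\begin{equation}\label{eq:rec}
d(x_i,x_j)\le\sum_{i'=0}^i\ \sum_{j'=i+1}^j\pi_{i'}^i\pi_{j'}^j\,d(Tx_{i'-1},Tx_{j'-1}).
\end{equation}Define $c_{-1,j}:=1$ and $c_{ij}:=\sum_{i'=0}^i\sum_{j'=i+1}^j\pi_{i'}^i\pi_{j'}^jc_{i'-1,j'-1}$. The main estimate of \cite{CSV}, which constitutes the proof of Theorem 1 there, is
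\[
c_{n,n+1}\le\lambda_{n+1}\Bigl(\pi\sum_{i=1}^n\lambda_i(1-\lambda_i)\Bigr)^{-1/2}.
\]
The numbers $\tau_j-\tau_i$ obey the same recursion as the $c_{ij}$, because \eqref{eq:rec} is an equality for the translation $s\mapsto s+1$ of $\R$. By \eqref{eq:basic} we have $d(x_0,Tx_j)\le2\rho+(\tau_j-\tau_{-1})r(y)$. Induction therefore yields
\[
d(x_i,x_j)\le2\rho\,c_{ij}+(\tau_j-\tau_i)r(y).
\]
Since $x_n$ does not depend on $\lambda_{n+1}$, we may assume $\lambda_{n+1}>0$. Taking $(i,j)=(n,n+1)$ and dividing by $\lambda_{n+1}$ proves (ii).

In case (F), applying \eqref{W1} twice to the definition of firm nonexpansiveness gives, for $\lambda<1$,
\[
(1+\lambda)d(Tx,Tx')\le(1-\lambda)d(x,x')+\lambda\bigl(d(x,Tx')+d(Tx,x')\bigr).
\]
Letting $\lambda\to1$, we get $2d(x_i,x_j)\le d(x_{i-1},x_j)+d(x_i,x_{j-1})$ for $i,j\ge1$. Start at $(i,j)=(n,n+1)$ and repeatedly lower one of the two indices, each with probability $1/2$, until $i=j$ or $i=0$. The gap $j-i$ is a simple random walk started at $1$, so its final value has mean $1$. The final value is nonzero only if the walk avoids $0$ for $n$ steps, which has probability $\binom{n}{\lfloor n/2\rfloor}2^{-n}\le n^{-1/2}$. As $d(x_0,x_j)\le2\rho+j\,r(y)$, we conclude that $d(x_n,x_{n+1})\le2\rho n^{-1/2}+r(y)$.
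\end{proof}

In view of (ii), it suffices to find a point of small residual \emph{near} the run. So we define
\[
\mu(x,\rho):=\min\{r(y)\mid y\in C,\ d(x,y)\le\rho\}.
\]
This is nonincreasing in $\rho$, and $\mu(Tx,\rho)\le\mu(x,\rho)$. Comparison with the orbit of a minimizer gives
\begin{equation}\label{eq:upper}
d(x,T^kx)\le2\rho+k\,\mu(x,\rho).
\end{equation}
The converse estimate is a finite version of an argument of Kohlberg and Neyman \cite{KN}.

\begin{lemma}\label{lem:geodesic}
If $r(x)\le\delta$ and $\delta,\rho>0$, then $d(x,T^kx)\ge k\,\mu(x,\rho)-2k^2\delta^2/\rho$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Let $\nu:=\rho/\delta$. By \eqref{W2} and Banach's theorem there is a $y\in C$ with $y=W(x,Ty,\frac{\nu}{1+\nu})$. Then $d(x,y)=\nu r(y)$ and $(1+\nu)r(y)=d(x,Ty)\le\delta+\nu r(y)$. Hence $d(x,y)\le\rho$, and so $r(y)\ge\mu(x,\rho)$.

Put $a_j:=d(T^jx,y)$. For $j<k$, \eqref{W1} gives $(1+\nu)a_{j+1}\le k\delta+\nu a_j$. Therefore
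\[
\nu(a_j-a_{j+1})\ge a_{j+1}-k\delta\ge\nu r(y)-2k\delta .
\]
Sum over $j<k$ and use $d(x,T^kx)\ge a_0-a_k$.
\end{proof}

Next, a standard orthogonality argument gives a scale at which a sequence is mostly straight.

\begin{lemma}\label{lem:straight}
Let $q\ge2$ and $l_*\ge1$ be integers, and let $t$ be a positive multiple of $q^{q^2}l_*$. Let $z_0,\dots,z_t\in\R^N$ satisfy $|z_{n+1}-z_n|\le\delta$. Then there is an $l=q^jl_*$ with $0\le j<q^2$ such that the vectors $D_w:=z_{(w+1)l}-z_{wl}$ satisfy $\sum_{w=0}^{t/l-2}|D_{w+1}-D_w|\le4t\delta/q$.
\end{lemma}
\begin{proof}
Let $v=(z_{n+1}-z_n)_{n<t}$, and let $E_j$ average over consecutive blocks of length $q^jl_*$. These are nested orthogonal projections. So for some $j<q^2$, the sequence $E_jv-E_{j+1}v$ has squared $\ell^2$-norm at most $t\delta^2/q^2$, and hence $\ell^1$-norm at most $t\delta/q$. Put $l:=q^jl_*$. Adjacent blocks of length $l$ within the same block of length $ql$ contribute at most $2t\delta/q$ to the sum. There are at most $t/(ql)$ other adjacent pairs, and each contributes at most $2l\delta$.
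\end{proof}

Now fix $u\in\Fix(T)$ and $L>0$. For $i=1,2,3$, let $K_i$ be the closed $d$-ball in $M$ with center $u$ and radius $L+i$. By Definition~\ref{def:locnorm} and compactness, $d$ is bi-Lipschitz equivalent to the Euclidean distance on $K_3$. After rescaling the coordinates, there is thus a $\Lambda\geq1$ with
\[
|x-y|\le d(x,y)\le\Lambda|x-y|\qquad(x,y\in K_3).
\]
The following lemma provides our substitute for norming functionals.

\begin{lemma}\label{lem:linear}
For every $\zeta>0$ there is an $s_0\in(0,1]$ such that $K_3$ contains the closed Euclidean $s_0$-neighborhood of $K_2$ and the following holds. Let $S\subseteq K_2$ have $d$-diameter at most $s\le s_0$, and let $z,y,y'\in S$. Then there is a $p\in\R^N$ with $|p|\le\Lambda$ and
\begin{enumerate}[(i)]
\item $\ip{p}{x'-x}\le(1+\zeta)d(x,x')$ for all $x,x'\in S$;
\item $\ip{p}{y'-y}=d(y',z)-d(y,z)$;
\item $\ip{p}{y-z}\ge d(y,z)-\zeta s-2\Lambda|y'-y|$.
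\end{enumerate}
\end{lemma}
\begin{proof}
Each $a\in K_2$ is the center of an open Euclidean ball $U\subseteq K_3$ on which the first ratio in Definition~\ref{def:locnorm} lies between $(1+\zeta)^{-1/2}$ and $(1+\zeta)^{1/2}$, and the second is at most $\zeta/\Lambda$. By the Lebesgue number lemma, $S$ lies in one such ball $U$ if $s_0$ is small.

Let $g:=d(\cdot,z)$, and let $p=\nabla g(x)$ at a point $x\in U$ where $g$ is differentiable. Then $|p|\le\Lambda$ and $\ip{p}{\cdot}\le(1+\zeta)^{1/2}\norm{\cdot}_a$, which gives (i). Letting $\lambda\to0$ in $g(W(x,z,\lambda))=(1-\lambda)g(x)$ gives
\[
\ip{p}{x-z}\ge g(x)-\zeta|x-z| .
\]
These inequalities persist under limits and convex combinations. So they hold for every Clarke subgradient $p$ of $g$ at every $x\in U$ \cite[Theorem 2.5.1]{Cla}. Lebourg's mean value theorem \cite[Theorem 2.3.7]{Cla} provides such a $p$, at a point $x$ of the segment $[y,y']$, which satisfies (ii). Since $|x-z|\le s$ and $|x-y|\le|y'-y|$, it also satisfies (iii).
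\end{proof}

\section{Adding definability}\label{sec:tame}
From now on, $T$ is definable. Fix a finite partition of $C$ into definable $C^1$ cells on each of which $V$ is $C^1$. For $y\in C$, let $E_y$ be the tangent space of the cell containing $y$, and let $DV(y):E_y\to\R^N$ be the derivative of $V$ along that cell.

\subsection{Dilating finitely many points}
For $\delta\in(0,1)$ and $s>0$, let $\sigma_\delta(s)$ be the point of $[0,1]$ nearest to $\log s/\log\delta$. Put $\sigma_\delta(0):=1$.

\begin{definition}\label{def:dilation}
An \emph{$(\eps,\delta,R)$-dilation} of $y_1,\dots,y_m\in C$ consists of vectors $X_i\in E_{y_i}$ such that, for all $i,j$,
\begin{gather}
|X_i|\le R,\qquad|DV(y_i)X_i-Vy_i|\le\eps\delta,\label{eq:dil1}\\
\bigl|X_i-X_j-\sigma_\delta(|y_i-y_j|)(y_i-y_j)\bigr|\le\eps\,(|y_i-y_j|+\delta).\label{eq:dil2}
\end{gather}
\end{definition}

Thus a dilation increases the displacements $Vy_i$ at relative rate $1$, while it increases distances of size $\delta^\sigma$ only at relative rate $\sigma$. The next proof follows the pattern of Kurdyka's selection argument \cite{Kur} (the `talweg' of \cite{BDLM}), applied to tuples of points.

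\begin{lemma}\label{lem:dilation}
Let $m\ge1$, let $\eps,L'>0$ and let $\alpha\in[0,1)$ be rational. Put
\[
U_\delta:=\{y\in C\mid|y-u|\le L'\delta^\alpha,\ |Vy|\le2\delta\}.
\]
There is a nondecreasing definable function $R_0\geq0$ on some interval $(0,\delta_0]$ such that any $m$ points of $U_\delta$ have an $(\eps,\delta,R_0(\delta))$-dilation, and
\[
\int_0^{\delta_0}R_0(\delta)\,\frac{d\delta}{\delta}<\infty,\qquad R_0(\delta)=O(\delta^\alpha).
\]
\end{lemma}
\begin{proof}
First let $y_i(\delta)\in U_\delta$ be definable curves, and put $X_i:=\delta y_i'(\delta)$. For small $\delta$, each curve stays in one cell, so $X_i\in E_{y_i}$. Applying \eqref{eq:tame} to $Vy_i(\delta)/\delta$ gives $DV(y_i)X_i=Vy_i+o(\delta)$.

Let $w:=y_i-y_j$ and $s:=|w|$, and suppose that $w$ is not eventually zero. The definable function $\delta s'/s$ has a limit $\sigma\in[-\infty,\infty]$ at $0$. By l'H\^opital's rule, $\log s/\log\delta\to\sigma$, so $\sigma\ge0$ because $s$ is bounded. If $\sigma\le1$, then \eqref{eq:tame} for $w/s$ gives $\delta w'=\sigma w+o(s)$. If $\sigma>1$, then $w=o(\delta)$, and \eqref{eq:tame} for $w/\delta$ gives $\delta w'=o(\delta)$. In all cases, the left side of \eqref{eq:dil2} is $o(s+\delta)$.

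To obtain a definable condition, take an integer $q\ge4/\eps$ and round $\sigma_\delta$ up to a multiple of $1/q$. The rounded function is semialgebraic in $(\delta,s)$. Call $(X_i)$ \emph{admissible} for $(\delta,y_1,\dots,y_m)$ if $X_i\in E_{y_i}$, the second inequality in \eqref{eq:dil1} holds, and \eqref{eq:dil2} holds with the rounded function and with $\eps/2$ in place of $\eps$. This condition is definable, it is closed in $(X_i)$, and it implies \eqref{eq:dil2}. By the above, the vectors $\delta y_i'(\delta)$ are admissible for small $\delta$.

Let $\rho(\delta,y_1,\dots,y_m)$ be the least value of $\max_i|X_i|$ over admissible vectors, or $\infty$ if there are none. Let $R_0(\delta)$ be the supremum of $\min\{\rho,1\}$ over $U_\delta^m$. By definable choice, there are definable curves $y_i(\delta)\in U_\delta$ along which $\min\{\rho,1\}\ge R_0/2$. Hence
\[
R_0(\delta)\le2\max_i|\delta y_i'(\delta)|\qquad\text{for small }\delta .
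\]
By \eqref{eq:tame}, $R_0(\delta)/\delta$ is integrable and $R_0(\delta)\to0$. So near $0$, the function $R_0$ is nondecreasing and less than $1$, and the required dilations exist. Finally, \eqref{eq:tame} for $(y_i(\delta)-u)/\delta^\alpha$ gives $\delta y_i'(\delta)=O(\delta^\alpha)$.
\end{proof}

\subsection{Dilating an orbit}
We use the following finiteness principle.

\begin{theorem}[Fefferman and Shvartsman, {\cite[Theorem 1.1]{FS}}]\label{thm:FS}
For every $k\ge1$ there is a constant $\gamma(k)\ge1$ with the following property. Let $F$ assign to each point of a metric space a nonempty compact convex subset, of dimension at most $k$, of a Banach space. Suppose that every restriction of $F$ to at most $2^{k+1}$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $\gamma(k)\lambda$-Lipschitz selection.
\end{theorem}

Given $\kappa\in(0,1)$, we set
\begin{equation}\label{eq:const}
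m:=2^{3N+1},\qquad A:=4\Lambda m\gamma(3N),\qquad\eps:=\frac{\kappa}{100A\Lambda},\qquad\zeta:=\Bigl(\frac{\eps}{3\Lambda}\Bigr)^{N+3},
\end{equation}
and we let $s_0$ be as in Lemma~\ref{lem:linear} for this $\zeta$. The next proposition is the core of the paper. It bounds the lifetime of an orbit that is almost a geodesic on a scale $l\delta$ and makes little progress on much larger scales.

\begin{proposition}\label{prop:core}
Let $\delta\in(0,1)$, $\sigma\in[0,1-\kappa]$ and $R>0$. Let $l\ge1$ be an integer and let $t\ge6l$ be a multiple of $l$. Let $z_0\in C\cap K_1$ with $r(z_0)\le\delta$, and put $z_n:=T^nz_0$ and $D_w:=z_{(w+1)l}-z_{wl}$. Assume:
\begin{enumerate}[(i)]
\item $\eps^{-2}\delta^{\sigma+\eps}\le l\delta\le\min\{R,s_0/8\}$;
\item $d(z_n,z_{n+3l})\ge(3-\zeta/2)l\delta$ for $0\le n\le t-3l$;
\item $\sum_{w=0}^{t/l-2}|D_{w+1}-D_w|\le\zeta t\delta$;
\item $\sigma\le\eps$, or $|z_n-z_{n'}|\le\frac12\delta^{\sigma-\eps}+\eps|n-n'|\delta$ for all $n,n'\le t$;
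\item any $m$ points $y\in C$ that satisfy $|Vy|\le2\delta$ and $\min_{n\le t}|y-z_n|\le l\delta$ have an $(\eps,\delta,R)$-dilation.
\end{enumerate}
Then $t\delta\le128\Lambda^2R/(\kappa\zeta)$.
\end{proposition}
\begin{proof}
Put $v_n:=Vz_n=z_{n+1}-z_n$. All $z_n$ lie in $K_1$, and $|v_n|\le d(z_n,z_{n+1})\le\delta$. We work with the points $z_n$ for $3l\le n\le t$ and with the steps $v_n$ for $3l\le n<t$. For $w=3,\dots,t/l$, put
\[
\chi_w(n):=\max\{0,1-|n/l-w|\},\qquad J_w:=\{n\mid(w-1)l\le n<(w+1)l,\ 3l\le n<t\}.
\]
Then $\sum_w\chi_w(n)=1$, and each step belongs to exactly two of the sets $J_w$. For steps $n\notin J_w$ we have $\chi_w(n)=\chi_w(n+1)=0$.

\smallskip
\emph{Step 1: norms adapted to the orbit.} Let $P_w$ be the set of all $p\in\R^N$ with
\[
|p|\le\Lambda,\qquad\ip{p}{v_n}\le(1+\zeta)\delta\ \text{ for all }n\in J_w,\qquad\ip{p}{D_{w-2}}\ge(1-12\zeta)l\delta .
\]
Reading suprema over the empty set as $0$, define
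\begin{gather*}
\norm{\xi}_w:=\eps|\xi|+\sup_{p,p'\in P_w}|\ip{p-p'}{\xi}|,\\
a_n^w:=\sup_{p\in P_w}\bigl((1+\zeta)\delta-\ip{p}{v_n}\bigr)\quad(n\in J_w),\qquad c_n:=\eps\delta+\sum_{w:\,n\in J_w}a_n^w .
\end{gather*}
Then $\eps|\xi|\le\norm{\xi}_w\le3\Lambda|\xi|$ and $\eps\delta\le c_n\le7\Lambda\delta$. Also, $\norm{v_n}_w\le c_n$ for $n\in J_w$. We claim that
\begin{equation}\label{eq:cost}
\sum_{n=3l}^{t-1}c_n\le4\eps t\delta .
\end{equation}
Put $e_w:=|D_{w+1}-D_w|$ for $w\le t/l-2$, and $e_{t/l-1}:=0$. The steps in $J_w$ add up to $D_{w-1}$, to $D_w$, or to $D_{w-1}+D_w$. So for every $p\in P_w$,
\[
\sum_{n\in J_w}\bigl((1+\zeta)\delta-\ip{p}{v_n}\bigr)\le26\zeta l\delta+\Lambda(2e_{w-2}+e_{w-1}),
\]
and all terms on the left are nonnegative. By (iii), the right sides sum over $w$ to at most $29\Lambda\zeta t\delta$. The set $P_w$ has an $\eps$-net $Q_w\subseteq P_w$ of size at most $(3\Lambda/\eps)^N$, and $a_n^w\le\eps\delta+\sum_{p\in Q_w}((1+\zeta)\delta-\ip{p}{v_n})$. Hence
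\[
\sum_w\sum_{n\in J_w}a_n^w\le2\eps t\delta+(3\Lambda/\eps)^N\cdot29\Lambda\zeta t\delta\le3\eps t\delta,
\]
which proves \eqref{eq:cost}.

\smallskip
\emph{Step 2: deformations.} For $a\in\{1,2\}$, let $\mathcal K_a$ be the set of families $X=(X_n)_{3l\le n\le t}$ that satisfy $|X_n|\le aR$ and can be written as
\begin{equation}\label{eq:rep}
X_n=\sigma z_n+Y_n+\sum_wZ_n^w,
\end{equation}
where
\begin{gather}
|Z_n^w|\le m\eps l\delta,\qquad Z_n^w=0\ \text{ if }\chi_w(n)=0,\label{eq:Z}\\
|Y_{n+1}-Y_n|\le aAc_n,\qquad\norm{Z_{n+1}^w-Z_n^w}_w\le aAc_n .\label{eq:lip}
\end{gather}
These sets are compact and convex. A small perturbation of $X$ can be absorbed in $Y$, so $\mathcal K_1$ lies in the interior of $\mathcal K_2$. For $X\in\mathcal K_2$ we have $|X_{n+1}-X_n|\le\delta+2Ac_n+4Ac_n/\eps\le43A\Lambda\delta/\eps$.

Let $h_0:=\zeta l\delta/(8\Lambda^2R)$, so that $h_0\le\eps^3$ by (i). For $h\in[0,h_0]$, an \emph{$h$-deformation} is a family $(y_n)_{3l\le n\le t}$ of points of $C$ such that, for some $X\in\mathcal K_2$ and all $n$,
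\[
y_n=z_n+hX_n\qquad\text{and}\qquad|Vy_n-(1+h)v_n|\le3\eps h\delta .
\]
Every $h$-deformation satisfies
\begin{equation}\label{eq:close}
|y_n-z_n|\le\frac{\zeta l\delta}{4\Lambda^2},\qquad|y_{n+1}-y_n-v_n|\le\eps\delta,\qquad|Vy_n-v_n|\le\eps\delta .
\end{equation}
In particular, $y_n\in K_3$, and (v) applies to any $m$ of the points $y_n$.

\smallskip
\emph{Step 3: for every $h$-deformation $(y_n)$ there is an $X\in\mathcal K_1$ with}
\begin{equation}\label{eq:infin}
X_n\in E_{y_n}\qquad\text{and}\qquad|DV(y_n)X_n-Vy_n|\le\eps\delta\qquad(3l\le n\le t).
\end{equation}
Give the index set $\{3l,\dots,t\}$ the path metric in which $n$ and $n+1$ have distance $c_n$. Consider the Banach space of tuples $(Y,(Z^w)_w)$ of vectors in $\R^N$, with the norm $\max\{|Y|,\max_w\norm{Z^w}_w\}$. Let $F(n)$ be the set of tuples that satisfy \eqref{eq:Z} at the index $n$ and for which the vector $X_n$ given by \eqref{eq:rep} satisfies \eqref{eq:infin} and $|X_n|\le R$. This set is compact and convex. Its dimension is at most $3N$, since at most two of the $Z^w$ can be nonzero. By Theorem~\ref{thm:FS}, it suffices to find a $4\Lambda m$-Lipschitz selection of $F$ on any indices $n_1<\dots<n_k$ with $k\le m$.

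Let $\xi_1,\dots,\xi_k$ be a dilation of $y_{n_1},\dots,y_{n_k}$, as given by (v). For $i<k$, put
\[
\Delta_i:=(n_{i+1}-n_i)\delta,\qquad g_i:=z_{n_{i+1}}-z_{n_i},\qquad s_i:=|y_{n_{i+1}}-y_{n_i}|,\qquad\sigma_i:=\sigma_\delta(s_i).
\]
Then $|g_i|\le\Delta_i$, and $|y_{n_{i+1}}-y_{n_i}-g_i|\le\eps\Delta_i$ by \eqref{eq:close}. So \eqref{eq:dil2} gives
\begin{equation}\label{eq:gap}
|\xi_{i+1}-\xi_i-\sigma_ig_i|\le4\eps\Delta_i .
\end{equation}
Call $i$ \emph{short} if $n_{i+1}-n_i\le\eps l$, and \emph{long} otherwise. For long $i$ we have
\begin{equation}\label{eq:long}
|\sigma_i-\sigma|\,|g_i|\le5\eps\Delta_i ,
\end{equation}
as the following three cases show.
\begin{itemize}
\item If $|\sigma_i-\sigma|\le\eps$, this is clear.
\item If $\sigma_i>\sigma+\eps$, then $s_i<\delta^{\sigma+\eps}\le\eps^2l\delta\le\eps\Delta_i$ by (i). So $|g_i|\le2\eps\Delta_i$.
\item If $\sigma_i<\sigma-\eps$, then $\sigma>\eps$ and $s_i>\delta^{\sigma-\eps}$. Now (iv) gives $s_i\le s_i/2+2\eps\Delta_i$. So $|g_i|\le5\eps\Delta_i$.
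\end{itemize}

Define $H_{3l}:=0$. Put $H_{n+1}:=H_n+(\sigma_i-\sigma)v_n$ if $n_i\le n<n_{i+1}$ for a short $i$, and $H_{n+1}:=H_n$ otherwise. Then $|H_n|\le m\eps l\delta$. Let
\[
Z_n^w:=\chi_w(n)H_n,\qquad Y_{n_i}:=\xi_i-\sigma z_{n_i}-H_{n_i} .
\]
This defines an element of $F(n_i)$ for each $i$. By \eqref{eq:gap} and \eqref{eq:long}, we have $|Y_{n_{i+1}}-Y_{n_i}|\le9\eps\Delta_i$, which is at most $9$ times the distance of $n_i$ and $n_{i+1}$. For $n\in J_w$,
\[
\norm{Z_{n+1}^w-Z_n^w}_w\le\norm{v_n}_w+\norm{H_n}_w/l\le c_n+3\Lambda m\eps\delta\le4\Lambda m\,c_n,
\]
and for the other steps the left side vanishes. The selection is therefore $4\Lambda m$-Lipschitz, as required.

\smallskip
\emph{Step 4: an $h_0$-deformation exists.} The set of $h\in[0,h_0]$ for which an $h$-deformation exists contains $0$. It is closed, because $\mathcal K_2$ and $C\cap K_3$ are compact. Suppose that its maximum $h$ is less than $h_0$. Take an $h$-deformation $(y_n)$, and take $X$ as in Step 3. Move each $y_n$ inside its cell along a $C^1$ curve with initial velocity $X_n$. After a time $h'$ we reach points $y_n'\in C$ with
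\[
y_n'=y_n+h'X_n+o(h'),\qquad|Vy_n'-Vy_n-h'v_n|\le2\eps h'\delta+o(h'),
\]
by \eqref{eq:infin} and \eqref{eq:close}. There are only finitely many indices, and $X$ is an interior point of the convex set $\mathcal K_2$. So $(y_n')$ is an $(h+h')$-deformation for small $h'>0$. This contradicts the choice of $h$.

\smallskip
\emph{Step 5: comparison with the delayed orbit.} Let $(y_n)$ be an $h_0$-deformation, with $y_n=z_n+h_0X_n$ and $X$ written as in \eqref{eq:rep}. Put $f_n:=d(y_n,z_{n-3l})$. By \eqref{eq:close}, both $y_{n+1}$ and $Ty_n$ are within $d$-distance $\zeta l\delta/(4\Lambda)$ of $z_{n+1}$. For $3l\le n<t$, apply Lemma~\ref{lem:linear} with $s=8l\delta$ and
\[
S=\{z_j\mid|j-n|\le3l\}\cup\{y_{n+1},Ty_n\},\qquad(z,y,y')=(z_{n+1-3l},\,y_{n+1},\,Ty_n).
\]
Call the resulting vector $p_n$. Since $T$ is nonexpansive,
\begin{equation}\label{eq:descent}
f_n\ge d(Ty_n,z_{n+1-3l})=f_{n+1}+\ip{p_n}{Ty_n-y_{n+1}} .
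\end{equation}
By Lemma~\ref{lem:linear}(iii) and hypothesis (ii),
\[
\ip{p_n}{z_{n+1}-z_{n+1-3l}}\ge f_{n+1}-8\zeta l\delta-\zeta l\delta-\zeta l\delta/4\ge(3-10\zeta)l\delta .
\]
If $n\in J_w$, the vector $z_{n+1}-z_{n+1-3l}$ is the sum of $D_{w-2}$ and $2l$ further steps $v_j$. By Lemma~\ref{lem:linear}(i), we have $\ip{p_n}{v_j}\le(1+\zeta)\delta$ for these steps and for all $j\in J_w$. Hence
\begin{equation}\label{eq:pn}
p_n\in P_w\ \text{ whenever }n\in J_w,\qquad\text{and so}\qquad\ip{p_n}{v_n}\ge\delta-c_n .
\end{equation}

By the definition of a deformation,
\[
\frac{Ty_n-y_{n+1}}{h_0}=(1-\sigma)v_n-(Y_{n+1}-Y_n)-\sum_w(Z_{n+1}^w-Z_n^w)+\omega_n,\qquad|\omega_n|\le3\eps\delta .
\]
To estimate the terms involving $Z^w$, fix some $p\in P_w$ and write $p_n=(p_n-p)+p$. The part with $p$ telescopes. So \eqref{eq:Z}, \eqref{eq:lip} and \eqref{eq:pn} give
\[
\sum_{n\in J_w}\ip{p_n}{Z_{n+1}^w-Z_n^w}\le2A\sum_{n\in J_w}c_n+2\Lambda m\eps l\delta .
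\]
We now sum \eqref{eq:descent} over $n$. Using \eqref{eq:cost}, $1-\sigma\ge\kappa$ and $t\ge6l$, we obtain
\begin{align*}
\frac{f_{3l}-f_t}{h_0}&\ge(1-\sigma)(t-3l)\delta-(4+8A\Lambda+16A+2\Lambda m+3\Lambda)\,\eps t\delta\\
&\ge\frac{\kappa t\delta}{2}-25A\Lambda\,\eps t\delta=\frac{\kappa t\delta}{4}.
\end{align*}
But $f_t\ge0$ and $f_{3l}\le4l\delta$. Therefore $t\delta\le16l\delta/(\kappa h_0)=128\Lambda^2R/(\kappa\zeta)$.
\end{proof}

\subsection{Finite length}
An arbitrary orbit may oscillate on many scales at once. We remove these oscillations one scale at a time, starting with the largest. At each scale we pass to a nearby orbit to which Proposition~\ref{prop:core} applies.

\begin{proposition}\label{prop:decay}
Let $\alpha\in[0,1)$ be rational. There is a nondecreasing function $\Gamma$ on some interval $(0,\delta_0]$ with
\[
\int_0^{\delta_0}\Gamma(\delta)\,\frac{d\delta}{\delta}<\infty,\qquad\Gamma(\delta)=O(\delta^\alpha),
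\]
such that the following holds. If $\delta\le\delta_0$ and $x\in C$ satisfies $r(x)\le\delta$ and $d(x,u)\le L\delta^\alpha$, then
\[
\mu(T^nx,\sqrt n\,\delta)\le\delta/4\qquad\text{for some integer }1\le n\le\Gamma(\delta)/\delta .
\]
If the structure is polynomially bounded, then $\Gamma(\delta)=O(\delta^\vartheta)$ for some $\vartheta>0$.
\end{proposition}
\begin{proof}
Let $\kappa:=(1-\alpha)/4$, and take $m,\eps,\zeta$ from \eqref{eq:const}. Put $\theta:=\alpha$ if $\alpha>0$, and $\theta:=\eps$ if $\alpha=0$. Then $\alpha\le\theta\le1-2\kappa$. Choose exponents
\[
1-\kappa=\sigma_0>\sigma_1>\dots>\sigma_k=\theta\qquad\text{with}\qquad\sigma_j-\sigma_{j+1}<\eps .
\]
Put $\beta_j:=\eps^j/4$, and choose an integer $I$ with $(1-\zeta/12)^I<\beta_k$. Let $R_0$ be given by Lemma~\ref{lem:dilation} for $L':=(L+1+\Lambda)/\beta_k$. Define
\[
R:=R_0(\delta)+\delta^\theta,\qquad s:=\Bigl\lceil\Bigl(2+\frac{128\Lambda^2}{\kappa\zeta}\Bigr)\frac{R}{\beta_k\delta}\Bigr\rceil,\qquad t_j:=(k+1-j)Is\quad(0\le j\le k+1).
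\]
Below, `for small $\delta$' refers to a threshold that does not depend on $x$. We show, for small $\delta$ and by downward induction on $j=k,\dots,0$, that
\begin{equation}\label{eq:ind}
\mu(T^{t_j}x,\delta^{\sigma_j})\le\beta_j\delta .
\end{equation}
The case $j=0$ proves the proposition with $n=t_0$. Indeed, $t_0\ge\delta^{\theta-1}\ge\delta^{-2\kappa}$, so $\delta^{\sigma_0}\le\sqrt{t_0}\,\delta$. For $\Gamma$ we take a suitable constant multiple of $R_0(\delta)+\delta^\theta$. In a polynomially bounded structure, the definable function $R_0$, which tends to $0$, is bounded by a positive power of $\delta$ near $0$.

Suppose that \eqref{eq:ind} fails for $j$ and, if $j<k$, holds for $j+1$. Put $\sigma:=\sigma_j$ and $\rho:=\delta^\sigma$, so that $\rho\le R$ and $\rho\le\delta^\alpha$. The numbers
\[
\mu_i:=\mu(T^{t_{j+1}+is}x,\ i\rho/I)\qquad(0\le i\le I)
\]
are nonincreasing and lie in $(\beta_j\delta,\delta]$. So $\mu_{i+1}\ge(1-\zeta/12)\mu_i$ for some $i<I$. Put $\tilde\delta:=\mu_i$ and $n_0:=t_{j+1}+is$. Choose $z_0\in C$ with $r(z_0)=\tilde\delta$ and $d(z_0,T^{n_0}x)\le i\rho/I$. The points $z_n:=T^nz_0$ satisfy $d(z_n,T^{n_0+n}x)\le i\rho/I$. It follows that $d(z_n,u)\le(L+1)\delta^\alpha$ for all $n$, and that
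\begin{equation}\label{eq:plateau}
\mu(z_n,\rho/I)\ge\mu\bigl(T^{n_0+n}x,(i+1)\rho/I\bigr)\ge(1-\zeta/12)\tilde\delta\qquad(0\le n\le s).
\end{equation}

Let $q:=\lceil4/\zeta\rceil$, $Q:=q^{q^2}$ and $l_*:=\lfloor\zeta\rho/(72IQ\tilde\delta)\rfloor$. Since $\rho/\tilde\delta\ge\delta^{-\kappa}$, we have $l_*\ge1$ for small $\delta$. Let $t$ be the largest multiple of $Ql_*$ with $t\le s$. Then
\begin{equation}\label{eq:toolong}
t\tilde\delta\ge s\tilde\delta-R>128\Lambda^2R/(\kappa\zeta).
\end{equation}
Lemma~\ref{lem:straight} provides a divisor $l$ of $t$ with $t\ge ql\ge6l$ and
\[
\frac{\zeta\rho}{144IQ}\le l\tilde\delta\le\frac{\zeta\rho}{72I}.
\]
We check the hypotheses of Proposition~\ref{prop:core}, with $\tilde\delta$ in place of $\delta$.

Hypothesis (i) holds for small $\delta$ by the last display, since $\tilde\delta^{\sigma+\eps}\le\delta^\eps\rho$. Hypothesis (ii) follows from \eqref{eq:plateau} and Lemma~\ref{lem:geodesic}:
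\[
d(z_n,z_{n+3l})\ge3l(1-\zeta/12)\tilde\delta-18Il^2\tilde\delta^2/\rho\ge(3-\zeta/2)l\tilde\delta .
\]
Hypothesis (iii) is the conclusion of Lemma~\ref{lem:straight}.

For (iv), suppose first that $j<k$. By \eqref{eq:upper} and by \eqref{eq:ind} for $j+1$,
\[
d(z_n,z_{n'})\le2\rho+2\delta^{\sigma_{j+1}}+|n-n'|\beta_{j+1}\delta\le4\delta^{\sigma_{j+1}}+\eps|n-n'|\tilde\delta .
\]
Here $4\delta^{\sigma_{j+1}}\le\frac12\tilde\delta^{\sigma-\eps}$ for small $\delta$, because $\sigma_{j+1}>\sigma-\eps$ and $\beta_k\delta\le\tilde\delta\le\delta$. If $j=k$ and $\alpha=0$, then $\sigma=\eps$. If $j=k$ and $\alpha>0$, then $d(z_n,z_{n'})\le2(L+1)\delta^\sigma\le\frac12\tilde\delta^{\sigma-\eps}$ for small $\delta$.

Finally, the points $y$ in (v) satisfy $|y-u|\le(L+2)\delta^\alpha\le L'\tilde\delta^\alpha$, so they lie in $U_{\tilde\delta}$. As $R_0(\tilde\delta)\le R$, hypothesis (v) holds by Lemma~\ref{lem:dilation}.

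Thus Proposition~\ref{prop:core} applies, and it contradicts \eqref{eq:toolong}.
\end{proof}

\begin{lemma}\label{lem:halving}
Let $\alpha,\Gamma,\delta_0$ be as in Proposition~\ref{prop:decay}, and let $\delta\le\delta_0$. Every run with $r(x_0)\le\delta$ and $d(x_0,u)\le L\delta^\alpha$ satisfies
\[
\sum_{n:\ r(x_n)>\delta/2}\lambda_{n+1}\le\frac{1027\,\Gamma(\delta)}{(1-b)\delta}.
\]
\end{lemma}
\begin{proof}
Choose $1\le t\le\Gamma(\delta)/\delta$ with $\mu(T^tx_0,\sqrt t\,\delta)\le\delta/4$. Since $\lambda_{n+1}\le1$, it suffices to show that $r(x_n)\le\delta/2$ whenever $\tau_n\ge1026t/(1-b)$.

Let $n'$ be the first index with $\tau_{n'}\ge t$, so that $\tau_{n'}\le t+1\le2t$. By Lemma~\ref{lem:run}(i), $d(x_{n'},T^tx_0)\le3\sqrt t\,\delta$. Hence there is a $y\in C$ with $r(y)\le\delta/4$ and $d(x_{n'},y)\le4\sqrt t\,\delta$. We have $(1-b)(\tau_n-\tau_{n'})\ge1024t$. So Lemma~\ref{lem:run}(ii), applied to the tail starting at $x_{n'}$, gives
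\[
r(x_n)\le\frac\delta4+\frac{8\sqrt t\,\delta}{\sqrt{1024t}}=\frac\delta2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (a)]
Take $\alpha=0$. Let $\psi(\delta)$ be the supremum of $(1-b)\sum_nd(x_n,x_{n+1})$ over all runs with $x_0\in B$ and $r(x_0)\le\delta$. These runs stay in $B$.

Let $\delta\le\delta_0$. For each $j\ge0$, apply Lemma~\ref{lem:halving} to the tail starting at the first index, if there is one, where $r(x_n)\le2^{-j}\delta$. As $d(x_n,x_{n+1})=\lambda_{n+1}r(x_n)$, this gives
\begin{equation}\label{eq:psi}
\psi(\delta)\le1027\sum_{j=0}^\infty\Gamma(2^{-j}\delta)\le1027\Bigl(\Gamma(\delta)+\frac1{\log2}\int_0^\delta\Gamma(s)\,\frac{ds}{s}\Bigr).
\end{equation}
The right side tends to $0$ with $\delta$. It is $O(\delta^\vartheta)$ if $\Gamma$ is.

It remains to see that $\psi$ is finite everywhere. By Lemma~\ref{lem:run}(ii) with $y=u$, we have $r(x_n)\le\delta_0$ as soon as $(1-b)\tau_n\ge4L^2/\delta_0^2$. Since $r\le2L$ on $B$, it follows that $\psi\le\psi(\delta_0)+2L(4L^2/\delta_0^2+1)$.
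\end{proof}

\section{Adding regularity conditions}\label{sec:reg}
\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (b) and (c)]
By part (a), the run converges to some $x^*$. By \eqref{eq:basic}, for $n_0\le n$,
\[
(\tau_n-\tau_{n_0})\,r(x_n)\le\sum_{j\ge n_0}d(x_j,x_{j+1}).
\]
Taking $n_0$ large gives $\tau_nr(x_n)\to0$, and in particular $x^*\in\Fix(T)$. Taking $n_0=0$ gives $(1-b)\tau_nr(x_n)\le\psi(2L)$. Fej\'er monotonicity implies
\begin{equation}\label{eq:fejer}
d(x_n,x^*)\le2\,\dist(x_n,\Fix(T)),
\end{equation}
and (b) follows.

Under the assumption of (c), \eqref{eq:fejer} shows that $d(x_n,x^*)\le2c\,\delta^\alpha$ whenever $r(x_n)\le\delta$. So we may apply Proposition~\ref{prop:decay} and Lemma~\ref{lem:halving} with $x^*$ and $2c$ in place of $u$ and $L$, and with the given $\alpha$. For small $\delta$, the sum of $\lambda_{n+1}$ over the indices with $\delta/2<r(x_n)\le\delta$ is then $O(\delta^{\alpha-1})$.

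We sum over the dyadic levels above $\delta$, and bound the initial part of the run by Lemma~\ref{lem:run}(ii). This shows that $r(x_n)>\delta$ implies $\tau_n=O(\delta^{\alpha-1})$, and so $r(x_n)=O(\tau_n^{-1/(1-\alpha)})$. Summing instead over the levels below $r(x_n)$, as in \eqref{eq:psi}, gives $\sum_{j\ge n}d(x_j,x_{j+1})=O(r(x_n)^\alpha)$. This proves (c).
\end{proof}

\begin{remark}\label{rem:sharp}
The exponents in (c) are optimal for every rational $\alpha\in(0,1)$. The mapping $Tx:=x-\alpha x^{1/\alpha}$ on $[0,1]$ is semialgebraic and firmly nonexpansive, and $\dist(x,\Fix(T))=(r(x)/\alpha)^\alpha$. For $x>0$, the iterate $T^nx$ is of exact order $n^{-\alpha/(1-\alpha)}$, and its residual is of exact order $n^{-1/(1-\alpha)}$.
\end{remark}

\begin{remark}\label{rem:nontame}
H\"older regularity alone implies neither (a) nor (c), even in the Euclidean plane. Let $\rho_j:=16^{-2^j}$ for $j\ge1$. Define continuous functions $\omega,\eta$ on $[0,\infty)$ by $\omega(0)=\eta(0)=0$ and
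\[
\omega'=\rho_j^{-1/2}\ \text{ on }[\rho_j,2\rho_j],\qquad\eta'=8\rho_j^{1/2}\ \text{ on }[\rho_j/2,2\rho_j],
\]
with derivative $0$ elsewhere. Put $T(se^{i\varphi}):=(s-\eta(s))e^{i(\varphi+\omega(s))}$. Almost everywhere, the derivative of $T$ has norm at most $1-\min\{\eta',\eta/s\}+s\omega'\le1$. So $T$ is nonexpansive, and $\Fix(T)=\{0\}$.

For $s\le2\rho_1$ we have $\eta(s)\le s/2$ and $s/2\le\omega(s)\le1$. Hence $r(x)\ge|x|^2/8$ for $|x|\le2\rho_1$, which is H\"older regularity with $\alpha=1/2$.

Consider (M) with $\lambda_n=1/2$ and $x_0\ne0$. Then $|x_n|\to0$ and $|x_{n+1}|/|x_n|\to1$. On the annulus $\rho_j/4\le|x|\le\rho_j/2$, the value of $\omega$ is of order $\rho_j$ and that of $\eta$ is of order $\rho_j^3$. A step in this annulus has length of order $\rho_j^2$, and it lowers $|x_n|$ by at most $\eta/2+|x_n|\omega^2/4=O(\rho_j^3)$. So for large $j$, crossing the annulus takes at least a constant times $\rho_j^{-2}$ steps. The run therefore has infinite length. Moreover, $\limsup_n\sqrt n\,|x_n|>0$, whereas (c) would give $|x_n|=O(1/n)$.
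\end{remark}

\begin{remark}\label{rem:IY}
Fej\'er monotonicity and tameness together do not suffice either. In the algorithm of Iiduka and Yamada \cite[Algorithm 2]{PK}, let $T$ be the identity of $\R^2$ and $f(x,y):=g(y)-g(x)$, where $g(x',x''):=(x')^2+|x''|$. Choose $x_0=(1,0)$, $\lambda_n=1/10$, $\eps_n=0$, $y_n=0$, and subgradients $\xi_n=(2x_n',\pm1)$. Inductively, $|x_n|\le1$ and $|\xi_n|^2\le5$. So the convergence theorem of \cite{IY} applies and gives $x_n\to0$. Since $x_{n+1}'=(1-g(x_n)/5)x_n'$ and $g(x_n)\le2$, this forces $\sum_ng(x_n)=\infty$. As $|x_{n+1}-x_n|\ge g(x_n)/10$, the sequence has infinite length, although all data are semialgebraic.
\end{remark}

\end{document}
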